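# Predetermined Overrelaxation of Inexact Forward-Backward Splitting: The Error Threshold for Acceleration in Convex Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the iteration $x_{n+1}=x_n+\delta_n(Tx_n+e_n-x_n)$, where $T$ is the forward-backward operator of a convex minimization problem, the real factors $\delta_n$ are fixed in advance, and the errors are arbitrary subject to $\|e_n\|\le\eta\|x_n-Tx_n\|$. A worst-case residual $O(N^{-p})$ after $N$ iterations, for some $p>1$, is attainable if and only if $\eta=O(1/\ln N)$. In particular, every fixed error level destroys polynomial acceleration by long steps, even for quadratic functions. For strongly convex problems with condition number $\kappa$ and for $\eta\le1/4$, the best speed-up at high accuracy is $\exp(\Theta(\min\{\ln\kappa,1/\eta\}))$, up to constant factors. The constants in the exponent are not matched. When the tolerances are $o(1/\ln n)$, a viscosity version converges strongly and its best residual keeps an accelerated rate.

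## 1. Introduction

Throughout, $H$ is a real Hilbert space, $\varphi:H\to\mathbb R$ is convex with a 1-Lipschitz gradient, and $\psi$ is proper, convex, and lower semicontinuous. We are concerned with the inclusion
$$0\in Ax+Bx,\qquad A=\nabla\varphi,\quad B=\partial\psi. \tag{1}$$
Its solution set $S$, assumed nonempty, consists of the minimizers of $F=\varphi+\psi$. It is also the fixed point set of the forward-backward operator $T=(I+B)^{-1}(I-A)$. Any step size up to the reciprocal of the Lipschitz constant reduces to this case by scaling.

Building on Tian and Wang [1] and Wang and Cui [2], Boikanyo [3] considered, for more general $A$ and $B$, the viscosity scheme
$$x_{n+1}=\alpha_nf(x_n)+\gamma_nx_n+\delta_n(Tx_n+e_n),\qquad \|e_n\|\le\eta_n\|x_n-Tx_n\|, \tag{2}$$
where $f$ is a contraction and $\alpha_n+\gamma_n+\delta_n=1$. His strong convergence theorems require $\limsup\delta_n<3/2$ and either $\sum\eta_n^2<\infty$ or $\eta_n^2/\alpha_n\to0$. He places $e_n$ outside the bracket, which is equivalent in his range of $\delta_n$. His reason for admitting $\delta_n>1$ is that overrelaxation may be faster. To isolate this effect, we remove the viscosity term:
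$$x_{n+1}=x_n+\delta_n(Tx_n+e_n-x_n),\qquad \|e_n\|\le\eta\|x_n-Tx_n\|. \tag{3}$$

With exact evaluations and $B=0$, unbounded factors improve the order of convergence. For quadratics this goes back to Young [4]. For smooth convex functions it was proved by Altschuler and Parrilo [5, 6] and by Grimmer et al. [7]. The exponent $\log_2(1+\sqrt2)$ of [5, 6] is optimal [8, 9], and it extends to proximal methods [10, 11].

Less is known when errors are present. Agarwal et al. [12] showed that suitable orderings of Young's steps are stable under additive perturbations. Vernimmen and Glineur [13] found by computer-aided analysis that known long-step schedules are sensitive to relative errors, and they proposed shortening the steps. With momentum, the complexity $\sqrt\kappa$ is retained for $\eta=O(\kappa^{-1/2})$ [14], while Vasin and Gasnikov [15] ruled it out when $\eta\ln\kappa\to\infty$. These results leave open how much overrelaxation can gain at a given error level.

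We answer this question for factors fixed in advance.

* For every schedule, some quadratic problem with $\operatorname{dist}(x_0,S)=1$ and some admissible errors keep the first $N$ residuals of (3) above $ce^{-C/\eta}/N$ (Theorem 6).
* Polynomial acceleration of (3) is possible exactly when $\eta=O(1/\ln N)$ (Theorem 10).
* If $\varphi$ is $1/\kappa$-strongly convex, $\kappa\ge2$, $\eta\le1/4$, and $\varepsilon\le1/\kappa$, the optimal number of iterations of (3) for relative accuracy $\varepsilon$ is, up to constant factors (Theorem 11),
$$\kappa\,\exp\bigl(-\Theta(\min\{\ln\kappa,1/\eta\})\bigr)\ln(1/\varepsilon). \tag{4}$$
* If $\eta_n=o(1/\ln n)$, suitable parameters make (2) converge strongly, with best residual $O(n^{-p})$ for some $p>1$ (Theorem 12).

## 2. Preliminary Results

The letters $c,C$ denote positive absolute constants that may change from line to line, and $t_+=\max\{t,0\}$. We use the standard inequalities [16, 17]
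$$\varphi(x')\ge\varphi(x)+\langle Ax,x'-x\rangle+\tfrac12\|Ax'-Ax\|^2, \tag{5}$$
$$F(Tx)\le F(w)+\langle x-Tx,x-w\rangle-\tfrac12\|x-Tx\|^2. \tag{6}$$

Since $T$ is nonexpansive, the pairs
$$(y,g)=\bigl(\tfrac12(x+Tx),\tfrac12(x-Tx)\bigr),\qquad x\in H,$$
form the graph of a maximal monotone operator $M$ with zero set $S$ [16]. Put $J_h=(I+hM)^{-1}$. The *proximal orbit* from $y_0$ with steps $h_i>0$ is $y_i=J_{h_i}y_{i-1}$. Its *residuals* are $g_i=(y_{i-1}-y_i)/h_i\in My_i$, and its *duration* is $\sum h_i$.

We shall use the identity
$$2\langle g-v,hg-sv\rangle=(h-s)(\|g\|^2-\|v\|^2)+(h+s)\|g-v\|^2. \tag{7}$$
Let $(p,v)\in M$ and $0\le s<h$. By (7) and monotonicity, a step of size $h$ from $p+sv$ has a residual of norm at most $\|v\|$. In particular, residual norms do not increase along an orbit. In the same way,
$$\|x-J_1x\|^2\le\|v\|^2+\|x-p\|^2\qquad(x\in H). \tag{8}$$

**Lemma 1.** *The operator $M$ is 3-cyclically monotone. Equivalently, for $(y_i,g_i)\in M$,*
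$$\langle g_1-g_3,y_3-y_2\rangle\le\langle g_1-g_2,y_1-y_2\rangle. \tag{9}$$

*Proof.* Put $x_i=y_i+g_i$ and $b_i=Ax_i-g_i$. Then $Tx_i=y_i-g_i$ and $g_i-b_i\in BTx_i$. Let $\Delta$ denote the cyclic forward difference. Adding (5) and the subgradient inequality for $\psi$ around the cycle gives
$$0\ge2\sum\langle g_i,\Delta y_i\rangle+\sum\langle b_i+b_{i+1},\Delta g_i\rangle+\tfrac12\sum(\|\Delta g_i\|^2+\|\Delta b_i\|^2).$$
If $\bar b$ is the mean of the $b_i$, the middle sum equals $-\sum\langle b_{i+2}-\bar b,\Delta g_i\rangle$. Since $\sum\|b_i-\bar b\|^2=\frac13\sum\|\Delta b_i\|^2$, the last two terms have a nonnegative total. Hence $\sum\langle g_i,\Delta y_i\rangle\le0$. For the order $1,3,2$ this is (9). □

The next lemma is a smoothing estimate of the kind proved for subdifferentials by Brézis [18] and Güler [19]. We prove the form we need.

**Lemma 2.** *Let $(y_i,g_i)$ and $(p_i,v_i)$, $1\le i\le n$, be proximal orbits from $y_0$ and $p_0$ with the same steps and duration $t$. If $(p_0,v_0)\in M$, then*
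$$t^2(\|g_n\|^2-\|v_0\|^2)\le26\,(\|y_0-p_0\|^2-\|y_n-p_n\|^2). \tag{10}$$

*Proof.* For any two orbits with the same steps, put $t_i=h_1+\dots+h_i$, $D_i=\langle g_i-v_i,y_i-p_i\rangle$, and
$$\Delta_i=\|y_{i-1}-p_{i-1}\|^2-\|y_i-p_i\|^2=2h_iD_i+h_i^2\|g_i-v_i\|^2.$$
If $p_{i-1}=p+sv$ with $(p,v)\in M$ and $0\le s<h_i$, then (9) gives $\langle g_i-v,h_iv_i-sv\rangle\le D_i$. By (7) and Young's inequality,
$$h_i(h_i-s)(\|g_i\|^2-\|v\|^2)\le\Delta_i. \tag{11}$$

We prove by induction on $n$ that, for $u\in H$ and $\omega\ge0$,
$$\langle u-g,y-y_0\rangle\le\omega\ \text{ for all }(y,g)\in M\quad\Longrightarrow\quad\|g_n\|^2\le\|u\|^2+25\omega/t. \tag{12}$$
Set $\sigma=3t/25$, $p=J_\sigma y_0$, $v=(y_0-p)/\sigma$, and $w=v-u$. The hypothesis gives $\langle w,v\rangle\le\omega/\sigma$, so
$$Z:=\|u\|^2-\|v\|^2+2\omega/\sigma\ge\max\{\|w\|^2,-2\langle w,v\rangle\}.$$

Let $m\ge0$ be the last index with $t_m\le\sigma$. Put $\xi_i=y_0-y_i-t_iv$ and $X=\max_{i\le m}\|\xi_i\|$. For $1\le i\le m$, monotonicity and the hypothesis give
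$$\langle g_i-v,\xi_i-(\sigma-t_i)v\rangle\le0,\qquad\langle g_i-v+w,\xi_i+t_iv\rangle\le\omega.$$
Combining these with weights $t_i/\sigma$ and $1-t_i/\sigma$, we get
$$\frac{\|\xi_i\|^2-\|\xi_{i-1}\|^2}{2h_i}\le\langle g_i-v,\xi_i\rangle\le\Bigl(1-\frac{t_i}\sigma\Bigr)\Bigl(\omega+\frac{\sigma Z}2+\sqrt Z X\Bigr).$$
Since $\sum_{i\le m}h_i(1-t_i/\sigma)\le\sigma/2$, it follows that $X^2\le2\sigma^2(Z+\omega/\sigma)$.

Start a second orbit at $p_m=y_m+\xi_m=p+(\sigma-t_m)v$. Its residuals have norm at most $\|v\|$. Put $d=(\|g_n\|^2-\|v\|^2)_+$ and $k_i=t_i-\max\{t_{i-1},\sigma\}$ for $i>m$. Then $k_i^2d\le\Delta_i$ by (11).

By (9), the pair $(v_i,D_i)$ satisfies the hypothesis of (12) at $y_i$. The induction hypothesis therefore gives $(t-t_i)d\le25D_i$ for $m<i<n$, and this is trivial for $i=n$. Thus
$$(t-\sigma)^2d=\sum_{i>m}\bigl(k_i^2+2k_i(t-t_i)\bigr)d\le26\sum_{i>m}\Delta_i\le26X^2.$$
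Since $52\cdot9<22^2$, we obtain $d\le Z+\omega/\sigma$, which proves (12).

The last summation, applied to the two given orbits with $\sigma=0$, $m=0$, and $v=v_0$, proves (10). □

Define
$$W_t(y)=\inf_{(p,v)\in M}\bigl\{\|v\|^2+26\|y-p\|^2/t^2\bigr\}. \tag{13}$$
This is nonincreasing in $t$. For the upper bounds we take $\delta_n=(1+h_n)/2$ with $h_n\ge0$. With $y_n=J_1x_n$ and $g_n=x_n-y_n$, scheme (3) becomes
$$x_{n+1}=y_n-h_ng_n+\delta_ne_n,\qquad\|\delta_ne_n\|\le\eta(1+h_n)\|g_n\|. \tag{14}$$

A *piece* is a set of consecutive iterations, leading from $(y,g)\in M$ to $(y',g')\in M$. We write $E=\|g\|^2$, $E'=\|g'\|^2$, and
$$\sigma=\sum(1+h_n),\qquad\ell=\sum(1+h_n)\|g_n\|,\qquad Q(\Pi)=\sum h_n^2(\|g_n\|^2-\Pi)_+.$$
We call $\sigma$ the duration of the piece. Its *shadow* is the proximal orbit from $y$ that takes the steps $h_n,1$ for each iteration, zero steps being omitted. Let $P$ be the squared norm of the shadow's final residual, and let $r$ be the distance from its endpoint to $y'$.

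**Lemma 3.** *Every piece satisfies*
$$P\le W_\sigma(y)\le E,\qquad r\le\sqrt{Q(P)}+\eta\ell. \tag{15}$$

*Proof.* The first assertion follows from Lemma 2. If $p=p'+hv'$ with $(p',v')\in M$, then
$$\|y_n-hg_n-p'\|^2=\|y_n-p\|^2+h^2(\|g_n\|^2-\|v'\|^2)-2h\langle g_n-v',y_n-p'\rangle. \tag{16}$$
Along the shadow, $\|v'\|^2\ge P$. Since $J_1$ is nonexpansive, the distance $u_n$ from $y_n$ to the shadow satisfies
$$u_{n+1}\le\sqrt{u_n^2+h_n^2(\|g_n\|^2-P)_+}+\eta(1+h_n)\|g_n\|.$$
Induction gives the bound on $r$. □

**Lemma 4.** *Put $c_0=e^{-224}$. If finitely many $d_i\ge0$ satisfy $\sum\min\{d_i,s\}\le14s$, where $s>0$, then some $a\in[1/(2s),1/s]$ satisfies $\prod\min\{1,|1-ad_i|\}\ge c_0$.*

*Proof.* The mean of $(-\ln|1-ad|)_+$ over this interval is at most $2d/s$ if $d\le s/2$. Otherwise it is at most $4\int_0^2-\ln|1-v|\,dv=8$. In both cases it is at most $16\min\{d,s\}/s$. Now sum over $i$. □

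**Lemma 5** (Xu [20]). *If $0\le s_{n+1}\le(1-a_n)s_n+a_nb_n$, where $a_n\in[0,1]$, $\sum a_n=\infty$, and $\limsup b_n\le0$, then $s_n\to0$.*

## 3. Main Results

**Theorem 6.** *Let $0<\eta<1$, $\kappa\ge2$, and $\delta_0,\dots,\delta_{N-1}\in\mathbb R$. There are a finite diagonal matrix $A$ with spectrum in $[1/\kappa,1]$, a unit vector $x_0$, and admissible errors such that (3), with $B=0$, satisfies*
$$\|x_n\|\ge c_0\exp(-e^{C/\eta}N/\kappa)\qquad(0\le n\le N). \tag{17}$$
*In particular, the choice $\kappa=2e^{C/\eta}N$ gives*
$$\min_{n\le N}\|x_n-Tx_n\|\ge ce^{-C/\eta}/N. \tag{18}$$

*Proof.* Put $d_n=|\delta_n|$ and $\rho_n=\|Ax_n\|$. We assign each index $n$ to at most one coordinate. An assigned index spends its whole error on that coordinate, with the sign that increases its modulus. An unassigned index has no error. The modulus $\xi_n$ of a coordinate with eigenvalue $a$ then satisfies $\rho_n\ge a\xi_n$ and
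$$\xi_{n+1}\ge|1-ad_n|\xi_n+\eta d_n\rho_n\mathbf 1_{\{n\text{ is assigned to it}\}}. \tag{19}$$

For an interval $I$ of indices, let $\#I$ be its cardinality, and put $|I|=\sum_Id_i$ and $|I|_s=\sum_I\min\{d_i,s\}$. Say that $I$ *yields* $Y$ if we can reserve a set $O\subset I$ of *outputs*, and assign other indices of $I$ to new coordinates, so that
$$\eta\sum_{i\in O}d_i\rho_i\ge Y\min_{i\in I}\rho_i$$
however the construction is completed. Taking $O=I$ gives the trivial yield $\eta|I|$. Yields of disjoint subintervals add.

For $\Gamma\ge1$, consider the following statement.

> $\mathcal P(\lambda,\Gamma)$: whenever $|I|_s\ge5s$ and $\#I\le s/\Gamma$, the interval $I$ yields $\lambda s$, using only eigenvalues in $[1/(2s),1]$.

Clearly $\mathcal P(\eta,1)$ holds. Assume $\mathcal P(\lambda,\Gamma)$ with $\lambda=2^m\eta$, and put
$$Z=6\cdot4^m\cdot2^{288(2m+1)/(c_0\lambda)}.$$
Steps 1 and 2 prove $\mathcal P(2\lambda,18Z\Gamma)$.

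*Step 1: one long step.* Suppose that $I$ contains an index $n$ with $d_n\ge d$, that the $d_i$ sum to at least $d$ on each side of $n$ in $I$, and that $\#I\le d/(Z\Gamma)$. We show that $I$ yields $36\lambda d$, with eigenvalues in $[1/(2d),1]$.

Set $s_1=\Gamma\#I$. While $s_k\le d/(6\cdot4^m)$, move outward from $n$ on each side and take the shortest next interval $I_k^\pm\subset I$ with $|I_k^\pm|_{s_k}\ge5s_k$. If there is none, take all that remains on that side. Then put
$$s_{k+1}=\max_\pm|I_1^\pm\cup\dots\cup I_k^\pm|,\qquad q_k=s_{k+1}/s_k.$$
In every case $|I_k^\pm|\ge5s_k$. Hence $q_k\ge5$, and the process stops.

One of $|I_k^\pm|$ is at least $(q_k-1)s_k$, so the two trivial yields have product at least $\eta^2q_ks_k^2$. If $q_k<4^m$, neither side was exhausted, and both intervals yield $\lambda s_k$ by assumption. Thus we can choose yields $Y_k^\pm$ with
$$\frac{Y_k^-Y_k^+}{s_k^2}\ge\lambda^2\max\{1,4^{-m}q_k\}\ge\frac{\lambda^2\log_2q_k}{2m+1}. \tag{20}$$

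Apply Lemma 4 at scale $s_k$ to the union of $I_1^\pm,\dots,I_k^\pm$. Create a coordinate with the resulting eigenvalue $a$, and assign to it the outputs of the earlier interval $I_k^-$. Since $|1-ad_n|\ge d/(4s_k)$, inequality (19) gives
$$\min_{I_k^+}\rho_i\ge\frac{c_0d\,Y_k^-}{8s_k^2}\min_I\rho_i.$$
Take the outputs of all the $I_k^+$ as the outputs of $I$. As $\prod q_k\ge Z/(6\cdot4^m)$, inequality (20) shows that $I$ yields
$$\frac{c_0d\lambda^2}{8(2m+1)}\log_2\frac Z{6\cdot4^m}=36\lambda d.$$

*Step 2: a Vitali covering argument.* Let $|I|_s\ge5s$ and $\#I\le s/(18Z\Gamma)$, and write $\bar d_i=\min\{d_i,s\}$. Call $n$ *central* if $\bar d_n>0$ and the $\bar d_i$ sum to at least $s$ on each side of $n$ in $I$. The central indices have total $\bar d$-weight at least $s$.

For central $n$, let $I_n$ be the smallest interval containing $n$ that has weight at least $\bar d_n$ on each side of $n$. Go through the central indices by decreasing weight, keeping $n$ when $I_n$ misses all intervals already kept. Charge each central $l$ to a kept $n$ with $\bar d_n\ge\bar d_l$ and $I_l\cap I_n\ne\emptyset$.

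On either side of $n$, each of the following carries charged weight at most $\bar d_n$: the interior of $I_n$, its endpoint, the farthest charged index beyond that endpoint, and the indices between these two. Thus $n$ is charged at most $9\bar d_n$, and the kept indices have weight at least $s/9$.

The kept indices with $\#I_n>\bar d_n/(Z\Gamma)$ have weight at most $Z\Gamma\#I\le s/18$. Step 1 applies to the others with $d=\bar d_n$, and together they yield $2\lambda s$.

*Step 3: conclusion.* Double $\lambda$ until it first reaches $2/c_0$. Before that happens, $\ln(18Z)\le C(m+1)2^{-m}/\eta$. Summing over $m$ gives $\mathcal P(2/c_0,\Gamma)$ with $\Gamma\le e^{C/\eta}$.

Take $s=\kappa/2$. Split the indices into consecutive intervals $I_1,I_2,\dots$ with $5s\le|I_k|_s<6s$, except for a shorter, possibly empty, last interval. Put $I_0=\emptyset$. Give the $k$th of a new family of coordinates the eigenvalue supplied by Lemma 4 for $I_{k-1}\cup I_k$, and assign to it the outputs of $I_{k-1}$. Let $x_0$ be the unit vector of the first of these coordinates.

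Let $b_k$ be the least modulus of coordinate $k$ during $I_k$, including time $N$ for the last interval. By (19), $b_1\ge c_0$, and $b_{k+1}\ge c_0Y_kb_k/(2s)$ if $I_k$ yields $Y_k$. Hence $b_{k+1}\ge b_k$ when $\#I_k\le s/\Gamma$. There are at most $N\Gamma/s$ other intervals, and for them the trivial yield gives $b_{k+1}\ge c_0\eta b_k$. Therefore $\|x_n\|\ge c_0(c_0\eta)^{N\Gamma/s}$, which implies (17). □

**Remark 7.** Theorem 6 covers Young's steps in every order, as well as every shortening of the kind proposed in [13]. It also covers variable forward step sizes, because for $B=0$ these can be absorbed into $\delta_n$.

We now construct schedules that withstand errors. They are recursive, as in [5–7]. In addition, each long step is kept far from the larger steps, relative to its own size. This spacing is modeled on the good cubes of Nazarov, Treil, and Volberg [21].

Let $\theta=2^{-q}$, where $q\ge3$ is a large integer. Constants $C$ do not depend on $\theta$, and those that do are written $C_\theta$. We impose only finitely many smallness conditions, so $\theta$ is ultimately an absolute constant.

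A *block* is a finite list of numbers $h_n$ for (14). A *run* consists of consecutive copies of one block. Let $U_0=(0)$. For $j>q$, the block $U_j$ consists of three parts:

1. one iteration with $1+h=\theta2^j$;
2. *rising* runs of durations $1,1,2,4,\dots,2^{j-2}$, with $2^{j-q}$ left out;
3. *falling* runs of durations $2^{j-2},\dots,4,2,1,1$.

The run of duration $2^{j-k}$ uses $U_{j-2k-q}$ if $j-2k-q>q$, and uses $U_0$ otherwise. Thus $U_j$ has duration $2^j$.

Its number of iterations $N_j$ satisfies, for some $\nu\in(0,1/4)$ depending only on $\theta$,
$$N_j\le(6/\theta)\,2^{(1-\nu)j}. \tag{21}$$
To see this, put $\pi_j=2^{-j}N_j$ for $j>q$, and $\pi_j=1$ for all integers $j\le q$. Then $\pi_j=3\cdot2^{-j}+\sum_{k=2}^j\omega_k\pi_{j-2k-q}$ for $j>q$, where $\omega_k=2^{1-k}$ except that $\omega_q=\theta$. Since $\sum_{k\ge2}\omega_k=1-\theta$, we can choose $\nu$ with $\sum\omega_k2^{\nu(2k+q)}\le1-\theta/2$. Induction gives (21).

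**Theorem 8.** *Let $\theta$ be sufficiently small, let $L\ge K>q$ be integers, and suppose that*
$$\tau=\theta^3/K,\qquad L\eta^2\le\theta^3\tau. \tag{22}$$
*Let $j=0$ or $q<j\le K$.*

*(a) With $\Delta=(1+2\tau)E-E'$, every piece generated by $U_j$ satisfies*
$$E'\le(1-\theta)W_{\sigma/2}(y)+(\theta+\tau)E, \tag{23}$$
$$Q(\Pi)\le\theta\sigma^2\bigl[(E-\Pi)_++\Delta\bigr]\quad\text{for all }\Pi, \tag{24}$$
$$\ell\le\sigma\bigl(2\sqrt E+\sqrt{K\Delta}\bigr). \tag{25}$$

*(b) Consider a run of $m\le2^L$ copies of $U_j$. Put $\bar E=(1+2\tau)E$, and let $\mu=1/m$ if $j>0$ and $\mu=0$ if $j=0$. Then*
$$E'\le W_{\sigma/2}(y)+C\theta\bigl(E-W_{\sigma/2}(y)\bigr)+2\tau E, \tag{26}$$
$$Q(\Pi)\le\theta\mu\sigma^2\bigl[(\bar E-\Pi)_++(E-E')_++2\tau\bar E\bigr], \tag{27}$$
$$\ell\le\sigma\Bigl[(2+2\theta^{3/2})\sqrt{\bar E}+\sqrt{K\mu(E-E')_+}\Bigr], \tag{28}$$
$$r^2\le C\sigma^2\bigl[\theta\mu\bigl((1+\tau)\bar E-\min\{P,E'\}\bigr)+\eta^2\bar E\bigr]. \tag{29}$$

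*Proof.* For $U_0$ we have $Q=0$, $\ell=\sqrt E$, and, by (8),
$$E'\le W_1(y)+2\eta^2E. \tag{30}$$
So (a) holds for $j=0$. Step 1 shows that (a) implies (b). Steps 2–4 derive (a) for $U_j$ from (b) for the earlier blocks.

*Step 1: runs.* For now, let $\bar E$ be the largest squared residual norm at the junctions of the run, including both ends. The numbers $\Delta$ of its blocks are nonnegative, and their sum is at most $2m\tau\bar E+E-E'$. Summing (24) gives (27), and summing (25) gives (28) by the Cauchy–Schwarz inequality. Lemma 3 and $K\eta^2\le\theta$ then give (29). These bounds also hold for subruns, with the same $\bar E$ or any larger one.

For $t\ge\sigma/4$ and any real $w$, we claim that
$$(W_t(y')-w)_+\le(W_\sigma(y)-w)_++C\theta\mu\bigl((1+\tau)\bar E-w\bigr)_++C\eta^2\bar E. \tag{31}$$
If $E'<P$, this follows from $W_t(y')\le E'<P\le W_\sigma(y)$. Otherwise, (13) and (29) give
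$$W_t(y')\le(1-C\theta\mu)P+C\theta\mu(1+\tau)\bar E+C\eta^2\bar E,$$
and (31) follows because $C\theta\mu\le1$.

Cut the run as follows: while $n\ge2$ blocks remain, take the next $\lceil n/2\rceil$ as a subrun. This gives at most $L$ subruns, whose values of $\mu$ sum to at most 2. Apply (31) to each, with $w=W_{\sigma/2}(y)$ and with $t$ equal to half the duration remaining after it. Apply (23) to the last block. Using (22), we obtain
$$E'\le w+C\theta(\bar E-w)+(1+C\theta)\tau\bar E.$$
The same argument applies to each initial subrun. Since $w\le E$, it follows that
$$\bar E\le E+C\theta(\bar E-E)+(1+C\theta)\tau\bar E.$$
For small $\theta$, this gives $\bar E\le(1+2\tau)E$, and then (26). This proves (b).

*Step 2: the rising runs.* Consider $U_j$, with $\sigma=2^j$. Number its parts so that piece $0$ is the first iteration, pieces $1,\dots,k_1$ are the rising runs, and the rest are the falling runs. Piece $k$ leads from $y_k$ to $y_{k+1}$, and its quantities carry the subscript $k$. There are at most $2K$ runs, and $\mu_k\le\theta\sigma_k/\sigma$.

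Let $w$ be the smallest among $W_{\sigma/2}(y_0)$, the numbers $P_0,\dots,P_{k_1}$, all the $E_k$, and $E'$. Put
$$D=(1+\tau)E-w,\qquad X_k=(E_k-E)_+,\qquad R=\sum_{k=0}^{k_1}r_k,\qquad\Sigma=\sum_{k=1}^{k_1+1}\sigma_k^2X_k.$$
Then $\tau E\le D\le2E$, and $(1+\tau)\bar E_k-w\le C(X_k+D)$ for every run.

By (16), the first new iterate lies within $2\theta\sigma\sqrt D$ of $J_hy_0$, where $h=\theta\sigma-1$. By nonexpansiveness and (8), both $r_0^2$ and $X_1$ are at most $4\theta^2\sigma^2D$. For the rising runs, (29) and (22) give
$$r_k^2\le C(\theta\mu_k+\theta^2/K)\,\sigma_k^2(X_k+D).$$
The Cauchy–Schwarz inequality now yields
$$R^2\le C\theta^2(\Sigma+\sigma^2D). \tag{32}$$

Compare the shadow of piece $k$ with the shadow of the whole block. Let $u_k$ and $u_k'$ be their distances at the start and at the end of that piece. Then $u_0=0$, $u_k'\le u_k$, and $u_{k+1}\le u_k'+r_k$. In particular, $u_k'\le\sum_{l<k}r_l$. Lemma 2 gives
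$$\sum_{k\le k_1}\sigma_k^2(P_k-E)_+\le26\sum_{k\le k_1}\bigl(u_k^2-(u_k')^2\bigr)\le26\sum_{k\le k_1}r_k(2u_k'+r_k)\le26R^2.$$

For $1\le k\le k_1$, relations (26) and (13) imply
$$X_{k+1}\le(P_{k-1}-E)_++104\,r_{k-1}^2/\sigma_k^2+C\theta X_k+2\tau E.$$
Multiply by $\sigma_{k+1}^2$ and sum. Since $\sigma_1=1$, $\sigma_{k+1}\le4\sigma_k$, and $P_0\le E$, we get
$$\Sigma\le C(\theta^2\sigma^2D+R^2+\theta\Sigma+\tau\sigma^2E).$$
Together with (32), this gives
$$\Sigma\le C\sigma^2(\theta^2D+\tau E),\qquad R^2\le C\theta^2\sigma^2D. \tag{33}$$

*Step 3: the falling runs.* Since $\sigma_{k_1+1}=\sigma/4$, estimate (33) bounds $X_{k_1+1}$. By (26), each further run multiplies $E_k$ by at most $1+2\tau$, and $K\tau\le1$. For the falling run $k=k_1+1+l$, we therefore have
$$E_k\le CE,\qquad X_k\le C\bigl(\theta^2D+(l+1)\tau E\bigr),\qquad\sigma_k\le2^{-l}\sigma.$$
Consequently,
$$\sum_{k\ge1}\sigma_k^2X_k\le C\sigma^2(\theta^2D+\tau E),\qquad\sum_{k>k_1}\mu_k(X_k+D)\le C\theta D. \tag{34}$$

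Either $w=E'$, or some falling run $k$ satisfies
$$W_{\sigma_k}(y_k)\le w+C\theta^2D. \tag{35}$$
This is clear if $w=E_k$ for a falling run. Since $P_k\le E_k$, the remaining cases are $w=P_k$ with $k\le k_1$, and $w=W_{\sigma/2}(y_0)$. In the first, continue the shadow of piece $k$ to the end of piece $k_1$. In the second, follow the shadow of the whole block to that point, which takes duration $\sigma/2$. Either way we reach a point of the graph within $R$ of $y_{k_1+1}$, with squared residual norm at most $w$. Then (33) gives (35) for $k=k_1+1$.

Starting from (35), apply (31) to that run and to each later run except the last, with $t=\sigma_{k+1}$. Apply (30) to the last run. By (34) and $K\eta^2E\le\theta^3D$,
$$E'\le w+C\theta^2D\le w+\theta D.$$
This also holds if $w=E'$. It proves (23), and it shows that $\Delta\ge D/2$.

*Step 4: the remaining estimates.* Note that $(E_k-E_{k+1})_+\le X_k+D$ and $\sum\mu_k\le\theta$. Adding the first iteration to the sum of (27), and using (34), we get
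$$Q(\Pi)\le C\theta^2\sigma^2\bigl[(E-\Pi)_++D\bigr].$$
This implies (24).

By (34) and the Cauchy–Schwarz inequality over at most $2K$ runs,
$$\sum\sigma_k\sqrt{X_k}\le C\sigma\bigl(\theta\sqrt{KD}+\theta^{3/2}\sqrt E\bigr),\qquad\sum\sigma_k\sqrt{K\mu_k(X_k+D)}\le C\sigma\sqrt{\theta KD}.$$
The first iteration contributes $\theta\sigma\sqrt E$ to $\ell$, and the runs have total duration $(1-\theta)\sigma$. Hence (28) gives
$$\ell\le\bigl[\theta+2(1-\theta)+C\theta^{3/2}\bigr]\sigma\sqrt E+C\sigma\sqrt{\theta KD}.$$
For small $\theta$, this implies (25). □

**Lemma 9.** *For $L\ge K>q$, there is a schedule of at most $C_\theta L^42^{L-\nu K}$ positive factors with the following property. Assume (22), let $z\in S$, and put*
$$\Xi=\exp\bigl(C(1/L+L\eta)\bigr)\,\|x_0-z\|.$$
*Then all iterates of (3) lie within $C\Xi$ of $z$, and the last iterate $x$ satisfies $\|x-z\|\le\Xi$ and $\|x-Tx\|\le C2^{-L}\Xi$.*

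*Proof.* Use runs of durations $2^i$ for $0\le i\le L$. With $j=\min\{K,i-\lceil4\log_2L\rceil\}$, run $i$ uses $U_j$ if $j>q$, and $U_0$ otherwise. The count follows from (21), and $\mu_i\le L^{-4}$.

At the start of run $i$, put $u_i=\|y_i-z\|$ and $b_i=2^i\sqrt{E_i}$. Shadows do not increase the distance to $z$. Hence (29) and (26) give
$$u_{i+1}\le u_i+C(L^{-2}+\eta)b_i,\qquad b_{i+1}^2\le416u_i^2+b_i^2/2.$$
The quantity $\max\{u_i,b_i/30\}$ is initially at most $\|x_0-z\|$, and it grows by at most the factor $1+C(L^{-2}+\eta)$ per run. This proves the assertions about $x$. Within run $i$, the iterates travel at most $2\ell_i\le Cb_i$, by (28). □

**Theorem 10.** *For tolerances $\eta^{(N)}\in(0,1)$, the following are equivalent.*

*(i) There are $p>1$, $C'>0$, and for each $N$ real factors $\delta_0,\dots,\delta_{N-1}$ such that (3), with $\eta=\eta^{(N)}$, satisfies*
$$\|x_N-Tx_N\|\le C'N^{-p}\operatorname{dist}(x_0,S)$$
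*for all problems (1), starting points, and admissible errors.*

*(ii) $\eta^{(N)}=O(1/\ln N)$.*

*Proof.* By (18), statement (i) implies $ce^{-C/\eta^{(N)}}\le C'N^{1-p}$, and hence (ii).

Conversely, assume (ii). Take $K=\lfloor\chi\log_2N\rfloor$ and $L=\lfloor(1+\nu\chi/2)\log_2N\rfloor$, where $\chi\in(0,1)$ is so small that $\eta^{(N)}\sqrt{KL}\le\theta^3$. This is (22), and $L\eta^{(N)}$ is bounded. For large $N$, the schedule of Lemma 9 has at most $N$ factors. Padding it with zeros proves (i) with $p=1+\nu\chi/2$. For the finitely many other $N$, take all factors zero and enlarge $C'$. □

Let $N(\kappa,\eta,\varepsilon)$ be the least $N$ for which some real factors in (3) guarantee $\|x_N-z\|\le\varepsilon\|x_0-z\|$. The guarantee must hold for all problems (1) in which $\varphi$ is $1/\kappa$-strongly convex, with $S=\{z\}$, and for all starting points and admissible errors.

**Theorem 11.** *Let $\kappa\ge2$, $0<\eta\le1/4$, and $0<\varepsilon\le1/\kappa$. With $\Lambda=\min\{\ln\kappa,1/\eta\}$,*
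$$c\,\kappa e^{-C\Lambda}\ln(1/\varepsilon)\le N(\kappa,\eta,\varepsilon)\le C\kappa e^{-c\Lambda}\ln(1/\varepsilon).$$

*Proof.* Repeating a successful schedule $k$ times guarantees the factor $\varepsilon^k$. Applying (17) and letting $k\to\infty$ gives $N\ge\kappa e^{-C/\eta}\ln(1/\varepsilon)$.

Moreover, by Chebyshev's theorem (see [4]), a polynomial of degree at most $N$ that equals 1 at zero has maximum modulus at least $((\sqrt\kappa-1)/(\sqrt\kappa+1))^N$ on $[1/\kappa,1]$. Hence $N\ge c\sqrt\kappa\ln(1/\varepsilon)$. These two estimates prove the lower bound.

For the upper bound, note that $T$ is a $(1-1/\kappa)$-contraction, so $\|x-z\|\le2\kappa\|g\|$. Attach $\Psi=F(Tx)-F(z)$ to the graph point $(y,g)$ with $x=y+g$. By (6), any two graph points satisfy
$$0\le\Psi\le4\kappa\|g\|^2,\qquad\Psi\le\Psi'+2\langle g,y-y'\rangle+2\langle g,g'\rangle. \tag{36}$$
Put $K=L=\lfloor\min\{\log_2\kappa,\theta^3/\eta\}\rfloor$ and $\sigma=2^K\le\kappa$.

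*Case 1: $K$ exceeds a sufficiently large constant.* Repeat $U_K$, indexing the copies by $k$. By (23) and (29), we have $E_{k+1}\le2E_k$ and $r_k^2\le C\theta\sigma^2E_k$. With (13) and (23), it follows that $E_{k+2}\le P_k+C\theta E_k$.

Apply (36) along the shadow, which has at most $2N_K$ steps, and then between its endpoint and $y_{k+1}$. By (21),
$$\Psi_{k+1}\le\Psi_k-2\sigma P_k+C(N_K+\sqrt\theta\,\sigma)E_k\le\Psi_k-2\sigma E_{k+2}+\tfrac12\sigma E_k.$$
Thus $V_k=\Psi_k+\sigma(E_k+E_{k+1})$ satisfies $V_k\le7\kappa E_k$ and
$$V_{k+1}\le V_k-\tfrac12\sigma E_k\le\bigl(1-\sigma/(14\kappa)\bigr)V_k.$$
Since $\varepsilon\le1/\kappa$, it suffices to use $C(\kappa/\sigma)\ln(1/\varepsilon)$ copies. They contain at most $C_\theta\kappa2^{-\nu K}\ln(1/\varepsilon)$ iterations, and $K\ge\theta^3\Lambda-1$.

*Case 2: $K$ is below that constant.* Then $\Lambda$ is bounded. Take $\delta_n=1$. By (6) with $w=Tx_n$,
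$$\Psi_{n+1}\le\Psi_n+\tfrac12\|g_n\|^2-\tfrac32\|g_{n+1}\|^2.$$
Hence $\Psi_n+\|g_n\|^2$ contracts by the factor $1-c/\kappa$, and $C\kappa\ln(1/\varepsilon)$ iterations suffice. □

We finally restore the viscosity term.

**Theorem 12.** *Suppose that $\eta_n\ln n\to0$. There are $\alpha_n\in[0,1]$ and $\delta_n\ge0$, depending only on $(\eta_n)$, with the following property. For every problem (1) and every contraction $f:H\to H$, each sequence generated by (2) converges strongly to the fixed point $z$ of $P_Sf$, where $P_S$ is the projection onto $S$. Moreover, for an absolute constant $p>1$,*
$$\min_{k\le n}\|x_k-Tx_k\|=O(n^{-p}).$$

*Proof.* Put
$$n_K=\lceil2^{(1-\nu/2)K}\rceil,\qquad\zeta_K=1/K+K\sup_{n\ge n_K}\eta_n,\qquad a_K=\sqrt{\zeta_K}.$$
Then $\zeta_K\to0$ and $\sum a_K=\infty$.

For each sufficiently large $K$, start at index $n_K$ and apply the schedule of Lemma 9 with $L=K$ and $\alpha_n=0$. This leads from $w_K=x_{n_K}$ to a point $v_K$. Then take one iteration with $\delta_n=0$ and $\alpha_n=a_K$. These iterations fit before $n_{K+1}$. Set $\alpha_n=\delta_n=0$ at all other indices.

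Lemma 9 gives $\|v_K-z\|\le(1+C\zeta_K)\|w_K-z\|$. Since $\zeta_K=o(a_K)$, there is $\chi\in(0,1)$, depending on $f$, such that for large $K$,
$$\|w_{K+1}-z-a_K(f(z)-z)\|\le(1-\chi a_K)\|w_K-z\|.$$
Therefore $(w_K)$ is bounded and $\|v_K-Tv_K\|=O(2^{-K})$. This is the stated rate, with $p=1/(1-\nu/2)$. We also obtain
$$\|w_{K+1}-z\|^2\le(1-\chi a_K)\|w_K-z\|^2+2a_K\langle f(z)-z,w_{K+1}-z\rangle.$$

Since $w_{K+1}-v_K\to0$ and $I-T$ is demiclosed at zero [16], all weak cluster points of $(w_K)$ lie in $S$. As $z=P_Sf(z)$, the last inner product has a nonpositive upper limit. Lemma 5 gives $w_K\to z$. By Lemma 9, each intermediate iterate either equals $w_{K+1}$ or lies within $C\|w_K-z\|$ of $z$. Hence $x_n\to z$. □

**Remark 13.** Unlike [3, Theorems 10 and 15], Theorem 12 has unbounded factors, permits any contraction constant below one, and supplies a rate. On the other hand, it is confined to convex minimization and to the particular parameters constructed above.

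**Remark 14.** The exponents obtained here exceed 1 only slightly. We do not claim that the exponent of [5, 6] survives errors of order $1/\ln N$. The lower bounds concern (3), with errors that may depend on the entire schedule. They do not cover a viscosity term, momentum, or factors chosen from the observed residuals.
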